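\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\what}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Sharp Trade-off Between Training Time and Network Size in Neural Network Two-Sample Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network two-sample test trains a classifier on two datasets and reports a difference once its mean outputs on them differ by a prescribed level. Khurana, Cheng and Cloninger used the neural tangent kernel (NTK) to bound the training time this takes, and described a tension between training time and network size. We determine this trade-off for their motivating problem, two Gaussians in $\R^d$ with different means. Among all networks with $M\ge d$ parameters and gradients of norm at most one, the shortest time in which the shift is detected in every direction is $d^{\,d/M+o(1)}$. The NTK dynamics need time of order $d$ at every size. Kernel analysis is therefore optimal at $M=d$ and is polynomially too slow once $M\ge1.01d$. The lower bound is topological and does not depend on the smoothness constant of the network. The upper bound is attained by a network with $1$-Lipschitz gradients whose training folds the sphere of alternatives into the spare parameters. It persists for polynomially large training and test samples.
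\end{abstract}

\section{Introduction}

A two-sample test decides whether two datasets, drawn from densities $p$ and $q$, are consistent with $p=q$. One popular method trains a network to output $1$ on the first dataset and $-1$ on the second, and then compares the mean outputs. Its cost has two parts, the number of parameters and the training time.

Khurana, Cheng and Cloninger \cite{KCC} studied the time at which this statistic reaches a deviation level $\epsilon$. Their framework is free of any architecture. A network is any parametrized function that starts at zero and has a bounded, Lipschitz gradient in its parameters. They compute the detection time for the dynamics of the zero-time NTK and transfer it to the network by approximation. They also argue, and observe in experiments, that size and time can be exchanged for one another \cite[Sections 2.2 and 7]{KCC}. This leaves two questions. How far can the kernel detection time be improved within their class of networks? What is the rate of exchange between parameters and time?

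We answer both for the example with which \cite[Section 3.1]{KCC} begins, a Gaussian mean shift in an unknown direction of $\R^d$. With $d$ parameters the best possible time is of order $d$. With $2d$ parameters it is $d^{1/2+o(1)}$, with $3d$ it is $d^{1/3+o(1)}$, and so on.

\subsection{Main Contributions}

\begin{enumerate}
\item We prove a lower bound on the detection time of every network with bounded gradients. It applies to the Gaussian problem and to spheres in general finite-dimensional spaces of witness functions. It remains polynomial in the dimension when the number of parameters is any constant multiple of the dimension.
\item We construct networks that attain the exponent of this bound for the Gaussian problem at every size. Their gradient bound and smoothness constant are both $1$.
\item We show that these networks keep their speed when trained and evaluated on finite samples, with power tending to $1$ and type 1 error tending to $0$.
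\end{enumerate}

Let $L_1$ bound the norm of the gradient of the network in its $M$ parameters.

\begin{theorem}[Informal Lower Bound]
A network that detects the mean shift in every direction at time $t$ has $M\ge d$ and $L_1^2\,t\ge c\,d^{\,d/M}$.
\end{theorem}

\begin{theorem}[Informal Upper Bound]
For every $M\ge d$, some network with $L_1=1$ and $1$-Lipschitz gradients detects the mean shift in every direction at all times after $d^{\,d/M+o(1)}$.
\end{theorem}

The formal versions are Theorems \ref{thm:lower} and \ref{thm:upper}, which combine into Theorem \ref{thm:main}. In short, $M\log t\approx d\log d$ on the optimal curve.

\subsection{Structure of the paper}

Section \ref{sec:prev} discusses earlier work and the limits of our results. Section \ref{sec:back} sets up the test and shows that kernel dynamics take time of order $d$. Section \ref{sec:lower} contains the lower bound and Section \ref{sec:upper} the construction. Section \ref{sec:final} states the trade-off and its finite-sample consequences. All proofs are in the appendices.

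\section{Previous Works and Our Work}\label{sec:prev}

\subsection{Previous Works}

\paragraph{Classifier tests and kernel dynamics.}
Classifier two-sample tests are analyzed in \cite{LO,CC,GHP}, mainly with regard to sample size. The NTK \cite{JGH} was brought to two-sample testing in \cite{CX}, and \cite{KCC} made training time the object of study. The range of validity of the NTK approximation is bounded in \cite{COB} and determined sharply in \cite{BL}. These results compare a network with its own linearization. They do not identify the fastest network.

\paragraph{Lower bounds for training.}
The closest work to ours is by Yarotsky \cite{Yar}. Following DeVore, Howard and Micchelli \cite{DHM}, he uses the Borsuk--Ulam theorem to show that gradient flow with fewer than $d$ parameters cannot learn every target on a $(d-1)$-sphere. The necessity of $M\ge d$ below is a form of that result. For a single target, the distance the weights must travel is bounded below in \cite{OS}, and \cite{SAHR} turns such distances into speed limits. Lipschitz and stable widths \cite{PW,CDPW} yield lower bounds through metric entropy. Other trade-offs with the number of parameters concern robustness in the input \cite{BS} and statistical-query complexity \cite{SDB}. Acceleration by overparameterization has been shown for particular architectures, for example in \cite{ACH}.

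\paragraph{Ideas used in the proofs.}
Pushing a surface into the skeleton of a grid is the deformation technique of Federer and Fleming \cite{FF}. Folding a signal space into a larger space to resist noise goes back to Shannon \cite{Sha}, and folded slabs appear in the study of thick embeddings \cite{GG}. We use a Kashin subspace \cite{Kas} as a real error-correcting code, in the spirit of \cite{CT}, and we smooth by the method of Lasry and Lions \cite{LL}. Letting one parameter act as a clock that deforms the rest of the model is an idea of \cite{Yar}. Our barrier argument is a relative of the margin monotonicity of Lyu and Li \cite{LyuLi}.

\subsection{Difference of Our Work from Previous Lower Bounds}

Once $M\ge d$, the Borsuk--Ulam argument gives no obstruction. At a fixed accuracy, the sphere of alternatives has metric entropy $O(d)$, so entropy arguments give a time bound of at most $e^{O(d/M)}$, which is then a constant. Our bound uses the continuity of training and the gradient bound together. To our knowledge, neither the bound $d^{\,d/M}$ nor a matching construction was known.

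The scope of the results is as follows. As in \cite{KCC}, the network and its initialization are fixed, and detection means reaching a fixed level $\epsilon$. The lower bound concerns the worst direction of the shift. We do not claim it for a typical direction, or for thresholds that shrink with the sample size. The optimal networks satisfy the zero-output and gradient assumptions of \cite{KCC}, but they are designed for the purpose. Whether a standard architecture attains the trade-off is open.

\section{Notation and Background}\label{sec:back}

A network is a function $f:\R^d\times\R^M\to\R$ that is measurable in the input $x$ and differentiable in the parameter $\theta$. We translate the initial parameter to $0$ and write $B_R$ for the open ball of radius $R\in(0,\infty]$ around it. The following conditions are those of \cite{KCC}.

\begin{assumption}[Network Condition]\label{ass}
For all $x$ we have $f(x,0)=0$, and for all $\theta,\tilde\theta\in B_R$,
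\[
\|\nabla_\theta f(x,\theta)\|\le L_1,\qquad \|\nabla_\theta f(x,\theta)-\nabla_\theta f(x,\tilde\theta)\|\le L_2\|\theta-\tilde\theta\|.
\]
\end{assumption}

Rescaling the parameters changes $L_1$ and the training time $t$, but not $L_1^2t$. This product is the meaningful measure of time.

\subsection{The Training Dynamics}

The witness function is $f^*=(p-q)/(p+q)$, and the population loss is $\frac12\|f-f^*\|^2_{L^2(p+q)}$. It is convenient to work with the decrease of the loss,
\[
\D(\theta)=\ip{f(\cdot,\theta)}{f^*}_{L^2(p+q)}-\tfrac12\|f(\cdot,\theta)\|_{L^2(p+q)}^2 .
\]
The \emph{population dynamics} are $\dot\theta=\nabla\D(\theta)$ with $\theta(0)=0$, and their statistic is
\[
T(t)=\int f(x,\theta(t))\,d(p-q)(x)=\ip{f(\cdot,\theta(t))}{f^*}_{L^2(p+q)}.
\]
We have $\int_0^t\|\dot\theta\|^2=\D(\theta(t))\in[0,\frac12\|f^*\|^2]$. With the Cauchy--Schwarz inequality, and with function norms in $L^2(p+q)$, this gives the standard bounds
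\begin{equation}\label{eq:basic}
\|\theta(t)\|^2\le\tfrac t2\|f^*\|^2,\qquad \|f\|^2\le2T(t),\qquad T(t)\ge\|f^*\|^2-\|f^*\|\,\|f-f^*\|,
\end{equation}
where $f=f(\cdot,\theta(t))$.

The \emph{zero-time NTK dynamics} are those of the linearization of $f$ at $0$. Let $(\lambda_i,u_i)$ be the eigenpairs on $L^2(p+q)$ of the kernel $\ip{\nabla_\theta f(x,0)}{\nabla_\theta f(x',0)}$. The statistic is then \cite[Lemma 4.4]{KCC}
\begin{equation}\label{eq:kernel}
\overline T(t)=\sum_i(1-e^{-t\lambda_i})\ip{u_i}{f^*}^2 .
\end{equation}
If the first $k$ eigenfunctions carry energy $\mathsf E>\epsilon$ of $f^*$, then $\overline T$ reaches $\epsilon$ by time $\lambda_k^{-1}\log(\mathsf E/(\mathsf E-\epsilon))$.\footnote{The corresponding formulas in \cite{KCC} are printed with $\lambda_k$ in place of $\lambda_k^{-1}$. The form given here is the one that follows from \eqref{eq:kernel}.}

The \emph{realistic dynamics} $\what\theta(t)$ are the gradient flow of $\what L=\frac12\E_{\what p}(f-1)^2+\frac12\E_{\what q}(f+1)^2$, where $\what p,\what q$ are the empirical measures of the training samples. The difference of the mean outputs of $f(\cdot,\what\theta(t))$ is written $\what T_{train}(t)$, $\what T_{test}(t)$ or $\what T_{pop}(t)$, according to whether it is evaluated on the training samples, on independent test samples, or on the population.

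\subsection{Motivating Example}

Fix $0<\beta\le1/2$. For $\xi\in\Sp^{d-1}$ let
\[
p_\xi=N(\beta\xi,I_d),\qquad q_\xi=N(-\beta\xi,I_d),\qquad f_\xi^*(x)=\tanh(\beta\ip\xi x).
\]
A subscript $\xi$ refers to this problem. In particular $\|\cdot\|_\xi$ is the norm of $L^2(p_\xi+q_\xi)$. The number $F=\|f_\xi^*\|_\xi$ depends only on $\beta$, and
\[
\frac{2\beta^2}{1+\beta^2}\le F^2\le2\beta^2.
\]
The first inequality is Cauchy--Schwarz against $\ip\xi x$. The second holds because $F^2=\int f^*_\xi\,d(p_\xi-q_\xi)$ and $f^*_\xi$ is $\beta$-Lipschitz. Throughout, we fix a detection level
\[
4\beta^6\le\epsilon<F^2 .
\]
This range contains $[F^2/4,F^2)$, and $F^2$ is the statistic of a perfectly trained network.

\begin{definition}[Optimal Detection Time]
The detection time of a network is the infimum of those $t$ for which $T_\xi(t')\ge\epsilon$ for all $\xi\in\Sp^{d-1}$ and all $t'\ge t$. We write $t^*(d,M)$ for the infimum of the detection time over all $M$-parameter networks that satisfy Assumption \ref{ass} with $L_1=L_2=1$ and $R=\infty$.
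\end{definition}

Let $\tilde x=x\min(1,2\sqrt d/\|x\|)$ be the clipped input. By Chebyshev's inequality, $\tilde x\ne x$ with probability $O(1/d)$ under $p_\xi$ and under $q_\xi$. The following elementary statement is our baseline. It is proved in Appendix \ref{app:back}.

\begin{proposition}[Kernel Detection Time]\label{prop:kernel}
\leavevmode
\begin{enumerate}
\item Every network that satisfies Assumption \ref{ass} has $\min_\xi\overline T_\xi(t)\le5\beta^2L_1^2t/d$, whatever its size.
\item For large $d$, the single neuron $\tanh(\ip\theta{\tilde x}/(2\sqrt d))$ has detection time $O(d)$. Hence $t^*(d,d)=O(d)$.
\end{enumerate}
\end{proposition}

By the first part, no argument that bounds $T$ below by $\overline T$ minus an error can certify detection in every direction before $L_1^2t$ is of order $d$.

\section{Lower Bound for the Population Dynamics}\label{sec:lower}

Training for time $t$ is a continuous encoder $\xi\mapsto\theta_\xi(t)$. The linear part of the output, $m(\theta)=\E_{x\sim N(0,I)}[xf(x,\theta)]$, is a decoder that roughly recovers $\xi$. The gradient bound controls the Hilbert--Schmidt norm of the Jacobian of $m$, so $m$ shrinks $d$-dimensional volume by a factor $(L_1/\sqrt d)^d$. The encoder must therefore sweep out a large volume. A small ball has room for a crumpled surface of any volume, but crumpling at very fine scales is invisible to the decoder and can be removed. The next lemma makes this precise.

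\begin{lemma}[Parameter Displacement]\label{lem:geom}
Let $1\le k\le M$. Let $m$ be a $C^1$ map from a neighborhood of $\overline B_r\subset\R^M$ to $\R^k$, with $m(0)=0$ and $\|\nabla m\|_{HS}\le L$. Suppose that $E:\Sp^{k-1}\to\overline B_r$ is continuous and that $\ip\xi{m(E(\xi))}\ge\eta>0$ for all $\xi$. Then
\[
r\ge\frac{\eta}{67L}\,M^{k/(2M)} .
\]
\end{lemma}

No modulus of continuity is required of $E$. This is why $L_2$ does not appear in the theorem.

\begin{theorem}[Minimum Detection Time -- All Networks]\label{thm:lower}
Let $f$ satisfy Assumption \ref{ass}. Suppose that for every $\xi\in\Sp^{d-1}$ the population dynamics stay in $B_R$ up to time $t$ and $T_\xi(t)\ge\epsilon$. Then $M\ge d$ and
\[
L_1^2\,t\ \ge\ \Big(\frac{\epsilon}{270\beta^2}\Big)^2M^{d/M}.
\]
\end{theorem}

The same argument covers witnesses in a $k$-dimensional space, such as a span of eigenfunctions.

\begin{corollary}[General Witness Spaces]\label{cor:general}
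Let $\mu$ be a probability density, and let $\phi_1,\dots,\phi_k$ be bounded, centered and orthonormal in $L^2(\mu)$. Let $\beta>0$ satisfy $\beta^2\sum_i\phi_i^2\le1$. For $\xi\in\Sp^{k-1}$ put $p_\xi,q_\xi=(1\pm\beta\sum_i\xi_i\phi_i)\mu$. Then Theorem \ref{thm:lower} holds for this family, with $k$ in place of $d$, for every $\epsilon>0$.
\end{corollary}

The proofs are in Appendix \ref{app:lower}.

\section{A Network that Attains the Lower Bound}\label{sec:upper}

\begin{theorem}[Fast Detection -- Population]\label{thm:upper}
Let $\rho>1$ and $0<\delta<1/10$. For all large $d$ there is a network with at most $\rho d$ parameters that satisfies Assumption \ref{ass} with $L_1=L_2=1$ and $R=\infty$, and has
\[
T_\xi(t)\ge\epsilon\qquad\text{for all }\xi\in\Sp^{d-1}\text{ and all }t\ge d^{\,1/\rho+8\delta}.
\]
\end{theorem}

Here is the idea. To evaluate $f_\xi^*$ at every input of norm about $\sqrt d$, a network needs $\xi$ to accuracy $d^{-1/2}$. If $\theta$ is a multiple of $\xi$, a unit gradient bound then calls for $\|\theta\|\approx\sqrt d$, which takes time $d$. Our network starts from this flat encoding and uses $\|\theta\|$ as a clock. As the clock advances, the encoding is repeatedly stretched and folded into the spare parameters. The stretched encoding can be read at the smaller radius $d^{1/(2\rho)}$.

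For the rest of this section, and in Appendix \ref{app:upper}, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta,\epsilon,\rho,\delta$, and $d$ is large.

\subsection{Folding}

Choose positive integers $b,b'$ with $1/\rho<b/(b+b')<1/\rho+\delta$, and let $\Sigma(h)=\R^b\times[-h,h]^{b'}$. Call a diffeomorphism \emph{tame} if it is the time-one map of a smooth vector field $W(u,\tau)$ that is bounded, has bounded first derivatives, and vanishes for $\tau\notin(0,1)$.

\begin{lemma}[Folding a Slab]\label{lem:fold}
There are numbers $H\ge K\ge2$ with $\log K\ge(\frac{b'}{b+b'}-\delta)\log H$, and a tame diffeomorphism $\varphi$ of $\R^{b+b'}$, such that $\varphi(\Sigma(1))\subset\Sigma(H)$ and $\varphi$ lengthens every tangent vector at every point of $\Sigma(1)$ by a factor of at least $K$.
\end{lemma}

We apply this map $J$ times, in each of $N$ blocks of parameters. Put
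\begin{gather*}
N=\Big\lfloor\frac{\rho d-1}{b+b'}\Big\rfloor,\qquad Z=(\R^{b+b'})^N,\qquad J=\lfloor\log_H\sqrt d\rfloor,\qquad\nu=d^{-\delta},\\
[\sigma]=\min(\max(\sigma,0),J),\qquad h(\sigma)=\frac{\nu}{\sqrt d}K^{[\sigma]},\qquad S=\frac1{\nu h(J)}.
\end{gather*}
The real variable $\sigma$ counts the folds, $h(\sigma)$ is the accuracy to which the direction of the parameter must be known, and $S$ is the final radius. Since $H^J\asymp\sqrt d$ and $K^J\le H^J\le\sqrt d$,
\begin{equation}\label{eq:S}
h(\sigma)\le\nu,\qquad 1\le S\le d^{\,0.7},\qquad S^2\lesssim d^{\,1/\rho+6\delta}.
\end{equation}

\begin{proposition}[Moving Decoder]\label{prop:decoder}
There are a linear isometry $A:\R^d\to Z$, a smooth vector field $V:Z\times\R\to Z$, and a continuous function $G:\R^d\times Z\times\R\to[-1,1]$ with the following properties for all $x,z,\sigma,\xi$.
\begin{enumerate}
\item[(G1)] $G(x,z,\sigma)$ vanishes for $\|z\|\ge3$ and does not depend on $\sigma$ for $\sigma\ge J+1$. It is $C^1$ in $(z,\sigma)$. Its gradient in these variables has norm $\lesssim1/h(\sigma)$ and local Lipschitz constant $\lesssim1/(\nu h(\sigma)^2)$.
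\item[(G2)] $\|G(\cdot,z,\sigma)\|_\xi\le F+O(\nu)$.
\item[(G3)] $\|G(\cdot,A\xi,\sigma)-f^*_\xi\|_\xi\lesssim\nu$ for $\sigma\le0$.
\item[(G4)] $|\partial_\sigma G+\ip V{\nabla_zG}|\lesssim\nu$.
\item[(G5)] $\|V(z,\sigma)\|\lesssim\nu H^{\sigma-J}$, and $V=0$ for $\sigma\notin(0,J)$.
\end{enumerate}
\end{proposition}

Thus $G$ initially decodes the flat sphere $A\Sp^{d-1}$ and is carried along by the slow flow $V$. Its derivatives shrink geometrically on the way.

\subsection{The Network}

Let $s_0=d^{-10}$. For $\theta=(\theta',\theta_M)\in Z\times\R$ define
\[
s=\|\theta\|,\qquad z=\frac{\theta'}{s-\theta_M},\qquad\sigma=\frac s{s_0}-9J .
\]
Here $z$ is the stereographic projection of $\theta/s$. Define an amplitude $a$ and a speed $\omega$ by
\[
\gamma(\sigma)=\frac1{1+H^{2(J-\sigma)}},\qquad a(s)=\frac{s^2}{S^2}\,\gamma(\sigma),\qquad\omega=\frac{\nu s_0}{S^2}.
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[2s_0,S]$ and to $0$ outside $(s_0,2S)$, with $|\chi'|\lesssim s^{-1}$ and $|\chi''|\lesssim s^{-2}$. By symmetry $\int\tilde x\,d(p_\xi-q_\xi)=c_d\,\xi$ for a scalar $c_d$, and $c_d\to2\beta$. The network is
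\begin{equation}\label{eq:net}
f(x,\theta)=f_1(x,\theta)+\chi(s)\,a(s)\,G(x,z,\sigma),\qquad f_1(x,\theta)=\frac\omega{c_d}\ip{A\tilde x}{\theta'} .
\end{equation}
The second term is $0$ where $z$ is undefined. The small linear term $f_1$ starts the parameter in the direction $(A\xi,0)$.

\begin{lemma}[Gradient Bounds]\label{lem:bounds}
The network \eqref{eq:net} has at most $\rho d$ parameters and satisfies Assumption \ref{ass} with $L_1=L_2=1$ and $R=\infty$.
\end{lemma}

Fix $\tau_0>0$ with $(1-3\tau_0)F^2\ge\epsilon$. We analyze the training in a form that tolerates sampling error.

\begin{proposition}[Perturbed Dynamics]\label{prop:dyn}
Let $\xi\in\Sp^{d-1}$. Let $\widetilde\D$ have a locally Lipschitz gradient, with $\widetilde\D(0)=0$ and $\|\nabla\widetilde\D-\nabla\D_\xi\|\le d^{-25}$ on $\overline B_d$. Then the solution of $\dot\theta=\nabla\widetilde\D(\theta)$, $\theta(0)=0$, stays in $B_d$, and
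\[
\int f(x,\theta(t))\,d(p_\xi-q_\xi)(x)\ge\epsilon+\tau_0F^2\qquad\text{for all }t\ge d^{\,1/\rho+8\delta}.
\]
\end{proposition}

Theorem \ref{thm:upper} follows from Lemma \ref{lem:bounds} and the case $\widetilde\D=\D_\xi$. The four preceding statements are proved in Appendix \ref{app:upper}.

\section{Test Statistic Time and Power Analysis}\label{sec:final}

\subsection{Population Time Analysis}

\begin{theorem}[Time and Size Trade-off]\label{thm:main}
If $M<d$, then $t^*(d,M)=\infty$. For every $\delta>0$ there is $d_0=d_0(\beta,\epsilon,\delta)$ such that for all $M\ge d\ge d_0$,
\[
\Big(\frac{\epsilon}{270\beta^2}\Big)^2d^{\,d/M}\ \le\ t^*(d,M)\ \le\ d^{\,d/M+\delta}.
\]
\end{theorem}

\begin{remark}
The exponent is unchanged if $L_2$ may be arbitrarily large, since the lower bound does not involve $L_2$. For fixed $0<\alpha\le1$, detection in time $d^{\,\alpha+o(1)}$ is possible with $(1/\alpha+o(1))d$ parameters and with no smaller multiple of $d$. Polylogarithmic time requires $M=\Omega(d\log d/\log\log d)$.
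\end{remark}

\subsection{Realistic Statistical Power Analysis}

Let $\what T$ be any of $\what T_{train}$, $\what T_{test}$ and $\what T_{pop}$. Consider the test that rejects $p=q$ when $|\what T(t)|\ge\epsilon$.

\begin{corollary}[Realistic Test Power]\label{cor:power}
\leavevmode
\begin{enumerate}
\item Fix a network that satisfies Assumption \ref{ass} with $R=\infty$, and a time $t$ with $L_1^2t<(\epsilon/(270\beta^2))^2M^{d/M}$. There is a direction $\xi$ at which the power tends to $0$ as all sample sizes tend to infinity.
\item Take the network of Theorem \ref{thm:upper}, with $d$ large and all four sample sizes at least $d^{56}$. For each $\xi$, with probability at least $1-e^{-d}$, the test rejects at all $t\ge d^{\,1/\rho+8\delta}$. For each null $p=q$, with probability at least $1-e^{-d}$, it accepts at all $t\le d^2$.
\end{enumerate}
\end{corollary}

We have not optimized the exponent $56$. Both statements of this section are proved in Appendix \ref{app:final}.

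\appendix

\section{Proofs for Section \ref{sec:back}}\label{app:back}

Let $\mu=N(0,I_d)$ and $x_\xi=\ip\xi x$. Then
\begin{equation}\label{eq:dens}
p_\xi-q_\xi=2k_\xi\,\mu\quad\text{with}\quad k_\xi=e^{-\beta^2/2}\sinh(\beta x_\xi),\qquad p_\xi+q_\xi\ge2e^{-\beta^2/2}\mu .
\end{equation}
Direct computation gives $\E_\mu k_\xi^2=\sinh\beta^2$ and $\E_\mu[x_\xi k_\xi]=\beta$.

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
(1) Using $1-e^{-t\lambda}\le t\lambda$ in \eqref{eq:kernel} gives
\[
\overline T_\xi(t)\le t\,\Big\|\int\nabla_\theta f(x,0)\,d(p_\xi-q_\xi)\Big\|^2=4t\,\big\|\E_\mu[k_\xi\nabla_\theta f(\cdot,0)]\big\|^2 .
\]
As $\xi$ runs over the $d$ coordinate vectors, the functions $k_\xi$ are orthogonal in $L^2(\mu)$. By Bessel's inequality the right-hand sides sum to at most $4tL_1^2\sinh\beta^2\le5\beta^2L_1^2t$.

(2) The neuron satisfies Assumption \ref{ass} with $L_1=L_2=1$ and $R=\infty$. The problem is invariant under the orthogonal maps that fix $\xi$, so $\theta(t)=2\sqrt d\,\alpha(t)\xi$ for a scalar $\alpha(t)$. With $\tilde x_\xi=\ip\xi{\tilde x}$,
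\[
4d\,\dot\alpha=\int\big(\tanh(\beta x_\xi)-\tanh(\alpha\tilde x_\xi)\big)\frac{\tilde x_\xi}{\cosh^2(\alpha\tilde x_\xi)}\,d(p_\xi+q_\xi).
\]
Fix $\alpha_1\in(0,\beta)$. For $0\le\alpha\le\alpha_1$ the integrand is nonnegative. It is bounded below by a positive constant on $\{\tilde x=x,\ 1\le x_\xi\le2\}$, a set whose mass is bounded below. So $\alpha$ reaches $\alpha_1$ in time $O(d)$. At that moment $\|f-f_\xi^*\|_\xi\le2(\beta-\alpha_1)+o(1)$, and this norm does not increase afterwards. For $\alpha_1$ close enough to $\beta$, the last bound in \eqref{eq:basic} gives $T_\xi\ge\epsilon$ from then on.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
The hypotheses imply $\eta\le Lr$. Extend $m$ from $\overline B_r$ to $\R^M$ by composing it with the nearest-point projection onto $\overline B_r$. The extension is $L$-Lipschitz. Extend $E$ to the closed unit ball $\mathbb B\subset\R^k$ by $E(s\xi)=sE(\xi)$. Let $h=\eta/(4L\sqrt M)$.

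\textbf{Pushing into a grid:} Choose a smooth map $E_1:\mathbb B\to\R^M$ with $\sup\|E_1-E\|<h\sqrt M$. The projection of $E_1(\mathbb B)$ onto any $k+1$ coordinates has Lebesgue measure zero. After an arbitrarily small translation of $E_1$, therefore, no point of $E_1(\mathbb B)$ has more than $k$ coordinates in $h(\mathbb Z+\frac12)$. By compactness there is $\kappa\in(0,h/2)$ such that no point of $E_1(\mathbb B)$ has more than $k$ coordinates within distance $\kappa$ of $h(\mathbb Z+\frac12)$.

Consider the continuous function on $\R$ that rounds to the nearest point of $h\mathbb Z$ outside these $\kappa$-neighborhoods and is affine on each of them. Apply it to every coordinate of $E_1$ to obtain $E_2$. Then $E_2$ is continuous, its image lies in the union of the $k$-dimensional faces of the grid $h\mathbb Z^M$, and
\[
\|E_2-E\|\le2h\sqrt M=\eta/(2L).
\]
Let $\mathcal N$ be the number of $k$-faces that meet $E_2(\mathbb B)$.

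\textbf{Many faces are needed:} On the sphere we have $\ip\xi{m(E_2(\xi))}\ge\eta/2$. If $\|y\|<\eta/2$, the vector field $m\circ E_2-y$ points outward on $\partial\mathbb B$, so it has a zero by Brouwer's theorem. Hence the images of the $\mathcal N$ faces under $m$ cover the open ball of radius $\eta/2$ in $\R^k$. This ball contains an open cube of side $\eta/\sqrt k$.

The projection onto $\overline B_r$ is $1$-Lipschitz. So the restriction of $m$ to a face has, almost everywhere on the face, a derivative of Hilbert--Schmidt norm at most $L$. By the inequality of arithmetic and geometric means, its determinant is at most $(L/\sqrt k)^k$ in absolute value. The area formula gives $(\eta/\sqrt k)^k\le\mathcal N(hL/\sqrt k)^k$, that is,
\[
\mathcal N\ge(4\sqrt M)^k .
\]

\textbf{Few faces are available:} A face is determined by its lowest vertex $v$ and by its set of directions, for which there are at most $2^M$ choices. If the face meets $E_2(\mathbb B)$, the cube $v+[0,h]^M$ lies in the ball of radius $r+3h\sqrt M\le2r$. These cubes have disjoint interiors, and the unit ball of $\R^M$ has volume at most $(2\pi e/M)^{M/2}$. Therefore
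\[
\mathcal N\le2^M\Big(\frac{2\pi e}M\Big)^{M/2}\Big(\frac{2r}h\Big)^M\le\Big(\frac{67Lr}\eta\Big)^M .
\]
Comparing the two bounds on $\mathcal N$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The map $\xi\mapsto\nabla\D_\xi(0)=\int\nabla_\theta f(x,0)\,d(p_\xi-q_\xi)$ is continuous and odd. If $M<d$, it has a zero by the Borsuk--Ulam theorem. For that $\xi$ the flow is stationary and $T_\xi=0$. Hence $M\ge d$.

The field $\nabla\D_\xi=\int(1-f)\nabla_\theta f\,dp_\xi-\int(1+f)\nabla_\theta f\,dq_\xi$ is continuous in $\xi$ and locally Lipschitz in $\theta$, uniformly in $\xi$. So $E(\xi)=\theta_\xi(t)$ is continuous. Let $r=\max_\xi\|E(\xi)\|<R$. By \eqref{eq:basic}, $r^2\le t\beta^2$.

Put $m(\theta)=\E_\mu[xf(x,\theta)]$. Then $m(0)=0$. The coordinates of $x$ are orthonormal in $L^2(\mu)$, so Bessel's inequality gives $\|\nabla m\|_{HS}^2\le\E_\mu\|\nabla_\theta f\|^2\le L_1^2$.

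Fix $\xi$, and write $T=T_\xi(t)$ and $f=f(\cdot,E(\xi))$. By \eqref{eq:dens} and \eqref{eq:basic}, $\E_\mu f^2\le e^{1/8}T$. Also $\E_\mu(k_\xi-\beta x_\xi)^2=\sinh\beta^2-\beta^2\le\beta^6/5$. Since $e^{1/8}/5<1/4$ and $T\ge4\beta^6$,
\[
\big|T-2\beta\ip\xi{m(E(\xi))}\big|=2\,\big|\E_\mu[f\,(k_\xi-\beta x_\xi)]\big|\le\beta^3\sqrt T\le T/2 .
\]
Lemma \ref{lem:geom} therefore applies with $k=d$, $L=L_1$ and $\eta=\epsilon/(4\beta)$. It gives $t\beta^2\ge r^2\ge(\epsilon/(268\beta L_1))^2M^{d/M}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
Take $m(\theta)=(\E_\mu[\phi_if(\cdot,\theta)])_{i\le k}$ in the preceding proof. Now $\|f_\xi^*\|_\xi^2=2\beta^2$, and $T_\xi(t)=2\beta\ip\xi{m(E(\xi))}$ holds exactly. The other steps are unchanged.
\end{proof}

\section{Proofs for the Construction}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:fold}]
Tame maps are closed under composition, under conjugation by invertible linear maps, and under products with an identity map.

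\textbf{A fold in the plane:} Fix a square wave with smoothly rounded corners, invariant under translation by $(P_0,0)$. Scale it so that its curvature is at most $1/2$ and its normal segments of half-length $2$ are disjoint. Given $k\ge1$, lengthen each of its vertical pieces by $k$. Parametrize the new curve at constant speed as $\Gamma(y)$, with $\Gamma(y+P_0)=\Gamma(y)+(P_0,0)$. The speed is at least $2k/P_0$. Let $\mathbf n$ be the left unit normal, and set
\[
\iota(y,z)=\Gamma(y)+z\,\mathbf n(y),\qquad|z|\le1 .
\]
This is an embedding. Its two partial derivatives are orthogonal, of lengths at least $k/P_0$ and $1$. So for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:planar}
\iota(\R\times[-1,1])\subset\R\times[-C_0k,C_0k],\qquad\|\nabla\iota\cdot(\dot y,\dot z)\|\ge C_0^{-1}\|(k\dot y,\dot z)\| .
\end{equation}

We extend $\iota$ to a tame map. The first coordinate of $\Gamma$ is nondecreasing. Hence the curves $\Gamma_\tau(y)=(1-\tau)(y,0)+\tau\Gamma(y)$, $0\le\tau\le1$, are all regular and embedded. Let $\mathbf n_\tau$ be their left unit normals. By periodicity and compactness, for some small $\kappa>0$ all the maps $\Gamma_\tau(y)+\kappa z\,\mathbf n_\tau(y)$ embed the strip. Thinning the strip, following this family, and thickening again gives a periodic isotopy from the inclusion to $\iota$. It descends to an isotopy of a compact annulus in the cylinder $(\R/P_0\mathbb Z)\times\R$. By Lemma \ref{lem:isotopy} it is induced by a compactly supported vector field. Lifting that field to the plane gives a tame map $\varphi_k$ that equals $\iota$ on the strip.

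\textbf{Higher dimensions:} For $h>0$ consider the map $(y,z)\mapsto h\,\varphi_k(y/(kh),z/h)$. It is the linear map $\mathrm{diag}(1/k,1)$ followed by a tame map. By \eqref{eq:planar} it sends $\{|z|\le h\}$ into $\{|z|\le C_0kh\}$, and it shortens tangent vectors there by a factor of at most $C_0$.

Write points of $\R^{b+b'}$ as $(y_1,\dots,y_b,z_1,\dots,z_{b'})$. Starting from $\Sigma(1)$, apply the planar map once in each of the $bb'$ planes $(y_i,z_l)$, with $h$ equal to the current bound on $|z_l|$. Then multiply by $k^{b'}$. The resulting map sends $\Sigma(1)$ into $\Sigma(H)$ and lengthens tangent vectors there by a factor of at least $K$, where
\[
H=C_0^{\,b}k^{b+b'},\qquad K=C_0^{-bb'}k^{b'} .
\]
Moving the linear factors to the right by conjugation, we write this map as $\mathrm{diag}(I_b,k^{b'}I_{b'})$ followed by a tame map. Near $\Sigma(1)$ the diagonal map agrees with a tame map, obtained by cutting off the field $(0,z)\log k^{b'}$ at large $\|z\|$. Substituting that tame map gives $\varphi$. Finally $\log K/\log H\to b'/(b+b')$ as $k\to\infty$, so a large fixed $k$ works.
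\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decoder}]
Write $h_0=h(0)=\nu/\sqrt d$. For $u\in Z$, let $u_j\in\R^{b+b'}$ denote the $j$-th block.

\textbf{The code:} We have $Nb/d\to\rho b/(b+b')>1$. Lemma \ref{lem:kashin} gives a constant $c_0>0$ and a linear isometry $A:\R^d\to(\R^b\times\{0\})^N\subset Z$ with $\|Ay\|_1\ge c_0\sqrt{Nb}\,\|y\|$. For any set $I$ of blocks, $\|Ay\|_1\le\sqrt{|I|b}\,\|y\|+\sqrt{Nb}\,\|(Ay)_{I^c}\|$. Hence
\begin{equation}\label{eq:erase}
|I|\le c_0^2N/4\quad\Longrightarrow\quad\|(Ay)_{I^c}\|\ge c_0\|y\|/2 .
\end{equation}
Let $\ell=4h_0/(c_0\sqrt N)$, and define a metric on $Z$ by
\[
\mathrm d(u,u')^2=\sum_{j=1}^N\min(\|u_j-u_j'\|,\ell)^2 .
\]
If $\mathrm d(A\xi,A\zeta)\le2h_0$, then at most $4h_0^2/\ell^2=c_0^2N/4$ blocks of $A(\xi-\zeta)$ have norm above $\ell$. By \eqref{eq:erase},
\begin{equation}\label{eq:sep}
\mathrm d(A\xi,A\zeta)\le2h_0\quad\Longrightarrow\quad\|\xi-\zeta\|\le4h_0/c_0 .
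\end{equation}

\textbf{The flat decoder:} Let $\psi_\zeta(x)=\tanh(\beta\ip\zeta{\tilde x})$, with positive and negative parts $\psi_\zeta^\pm$. Let $w_\zeta(u)=\max(0,1-\mathrm d(u,A\zeta)/h_0)$, and set
\[
g^\flat(x,u)=\sup_{\zeta\in\Sp^{d-1}}\psi^+_\zeta(x)\,w_\zeta(u)-\sup_{\zeta\in\Sp^{d-1}}\psi^-_\zeta(x)\,w_\zeta(u)\ \in[-1,1].
\]
If $w_\xi(u)$ and $w_\zeta(u)$ are both positive, then \eqref{eq:sep} gives $\sup_x|\psi_\xi-\psi_\zeta|\lesssim\sqrt d\,h_0=\nu$. So if $\zeta$ maximizes $w_\zeta(u)$, then
\begin{equation}\label{eq:flat}
\sup_x|g^\flat(x,u)-w_\zeta(u)\psi_\zeta(x)|\lesssim\nu .
\end{equation}
The law of $|N(m,1)|$ is stochastically increasing in $|m|$, so $\|\psi_\zeta\|_\xi\le\|f_\zeta^*\|_\xi\le F$. Also $\|\psi_\xi-f^*_\xi\|_\xi\lesssim d^{-1/2}$. With \eqref{eq:flat} these give
\begin{equation}\label{eq:flat2}
\|g^\flat(\cdot,u)\|_\xi\le F+O(\nu),\qquad\|g^\flat(\cdot,A\xi)-f_\xi^*\|_\xi\lesssim\nu .
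\end{equation}

\textbf{Transport:} Let $W$ generate the map $\varphi$ of Lemma \ref{lem:fold}. For $\sigma\in[i,i+1]$ and $i=0,\dots,J-1$, put
\[
V(z,\sigma)_j=\ell H^i\,W\big(z_j/(\ell H^i),\ \sigma-i\big),
\]
and let $V=0$ for all other $\sigma$. Then $\|V\|\lesssim\sqrt N\ell H^\sigma\lesssim\nu H^{\sigma-J}$, which is (G5). The derivative $\partial_\sigma V$ obeys the same bound, and $\nabla_zV$ is block diagonal with bounded blocks. So $V$ is $O(1)$-Lipschitz in $(z,\sigma)$.

Let $\Phi_\sigma$ be the flow of $V$, with $\Phi_0$ the identity. It acts on every block by the same diffeomorphism $\phi_\sigma$. Stage $i$ of this flow maps $\Sigma(\ell H^i)$ into $\Sigma(\ell H^{i+1})$ and lengthens tangent vectors there by a factor of at least $K$. An incomplete stage is $O(1)$-bi-Lipschitz. Therefore $\phi_\sigma$ lengthens tangent vectors on $\Sigma(\ell)$ by a factor $\gtrsim K^{[\sigma]}$. Define
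\[
g(x,z,\sigma)=g^\flat(x,\Phi_\sigma^{-1}(z)).
\]
The ball of radius $\ell$ around $(A\zeta)_j$ lies in $\Sigma(\ell)$. The function
\[
z_j\mapsto\min(\|\phi_\sigma^{-1}(z_j)-(A\zeta)_j\|,\ell)
\]
is locally Lipschitz and is constant outside the image of this ball. Inside the image its gradient has norm $\lesssim K^{-[\sigma]}$. It is therefore $O(K^{-[\sigma]})$-Lipschitz on all of $\R^{b+b'}$. The same bound follows for $z\mapsto\mathrm d(\Phi_\sigma^{-1}(z),A\zeta)$. Hence $g$ is $O(1/h(\sigma))$-Lipschitz in $z$. Since $g$ is constant along the integral curves of $Y=(V,1)$, and $\|V\|\lesssim1$, it is jointly $O(1/h(\sigma_1))$-Lipschitz on each half-space $\{\sigma\ge\sigma_1\}$.

\textbf{Smoothing:} For $i=0,\dots,J$ let $g_i(x,z,\sigma)=g(x,z,\max(\sigma,i-2))$. This function is $\mathsf L_i$-Lipschitz in $(z,\sigma)$ for some $\mathsf L_i\asymp1/h(i)$. For each $x$, let $\tilde g_i$ be its regularization from Lemma \ref{lem:LL}. The smoothing radius $6\nu/\mathsf L_i$ is less than $1/2$.

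Take a smooth partition of unity $\alpha_0,\dots,\alpha_J$ on $\R$, with first and second derivatives $O(1)$, such that $\alpha_i$ is supported in $\{\sigma:|[\sigma]-i|\le1\}$. On that set $h(\sigma)\asymp h(i)$, and $g_i=g$ within distance $1$ of it. Let $\chi_0$ be a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
\[
G(x,z,\sigma)=\chi_0(\|z\|)\sum_{i=0}^J\alpha_i(\sigma)\,\tilde g_i(x,z,\sigma).
\]
The function $g$ is continuous in $x$ uniformly in $(z,\sigma)$, and the regularization does not increase uniform distances. So $G$ is continuous. Property (G1) follows from Lemma \ref{lem:LL}. Since $|G-\chi_0g|\le\nu$, properties (G2) and (G3) follow from \eqref{eq:flat2}.

It remains to prove (G4). Fix $x$ and $u=(z,\sigma)$ with $\sigma$ in the support of $\alpha_i$. Let $\|y\|\le6\nu/\mathsf L_i$, and let $\tau>0$ be small. The point $u+y+\tau Y(u)$ is within $O(\tau\|y\|+\tau^2)$ of the point reached from $u+y$ by following $Y$ for time $\tau$. Hence
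\[
|g_i(u+y+\tau Y(u))-g_i(u+y)|\lesssim\tau\nu+\mathsf L_i\tau^2 .
\]
By \eqref{eq:local}, letting $\tau\to0$, we get $|\partial_Y\tilde g_i(u)|\lesssim\nu$. The partition of unity contributes $\sum_i\alpha_i'\tilde g_i=\sum_i\alpha_i'(\tilde g_i-g)=O(\nu)$ to $\partial_YG$. The cutoff contributes $O(\|V\|)=O(\nu)$. This proves (G4).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bounds}]
The number of parameters is $N(b+b')+1\le\rho d$, and $f(\cdot,0)=0$. Write $h=h(\sigma)$. We have $\gamma\le\min(1,H^{2(\sigma-J)})\le(h/h(J))^2$. Moreover $0\le\gamma'\lesssim\gamma(1-\gamma)$, $|\gamma''|\lesssim\gamma(1-\gamma)$, and $(s/s_0)^i(1-\gamma)\lesssim J^i$ for $i=1,2$. Therefore
\begin{equation}\label{eq:a}
a\le(\nu sh)^2,\qquad2a\le sa'\lesssim Ja,\qquad s^2|a''|\lesssim J^2a .
\end{equation}
Where $\|z\|\le4$ we have $s-\theta_M=2s/(1+\|z\|^2)\gtrsim s$. So the $i$-th derivative of $z$ in $\theta$ has operator norm $O(s^{-i})$ there, for $i=1,2$. Where $\sigma\le J+2$, the $i$-th derivative of $\sigma$ has norm $O(Js^{-i})$. By (G1), $\nabla_\theta G$ has norm $\lesssim J/(sh)$ and local Lipschitz constant $\lesssim J^2/(\nu s^2h^2)$. On the support of $\chi$ we have $sh\le2/\nu$, so \eqref{eq:a} gives
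\begin{equation}\label{eq:grad}
\|\nabla_\theta(\chi aG)\|\lesssim\frac{Ja}{sh}\lesssim J\nu .
\end{equation}
The local Lipschitz constant of this gradient is $\lesssim J^2a/(\nu s^2h^2)\le J^2\nu$ everywhere, so the same bound holds globally. Finally $f_1$ is linear in $\theta$, with $\|\nabla_\theta f_1\|\lesssim\omega\sqrt d$. All three bounds tend to $0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dyn}]
Norms and inner products of functions are those of $L^2(p_\xi+q_\xi)$. Put
\[
\mathbf e=(A\xi,0),\qquad\Delta=\|\theta/s-\mathbf e\|,\qquad s_1=10Js_0 ,
\]
so that $\sigma=J$ at $s=s_1$. By the definition of $c_d$, $\ip{f_1}{f^*_\xi}=\omega\ip\theta{\mathbf e}=\omega s(1-\Delta^2/2)$.

By \eqref{eq:S}, $d^{-12}\le\omega\le s_0$. For $s\in[s_0,2s_0]$ we have $\gamma\asymp H^{-20J}\asymp d^{-10}$. For $s\ge s_1$ we have $\gamma\ge1/2$. As $a/s$ is increasing,
\begin{equation}\label{eq:sizes}
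\frac{\nu a}s\asymp d^{-10}\omega\ \text{ on }[s_0,2s_0],\qquad\frac{\nu a}s\gtrsim d^{-22}\ \text{ for }s\ge s_0,\qquad\omega\le\frac{2\nu a}s\ \text{ for }s\ge s_1 .
\end{equation}

\textbf{Step 1, leaving the origin:} Let $s\le2s_0$. Then
\[
\nabla\D_\xi=\omega\mathbf e+\ip{f_\xi^*}{\nabla_\theta(\chi aG)}-\ip f{\nabla_\theta f}.
\]
By \eqref{eq:grad} and \eqref{eq:sizes}, the second term is $O(Jd^{-9.5+2\delta}\omega)$. The third is $O(\omega^2ds_0)$. Hence
\begin{equation}\label{eq:start}
\|\nabla\widetilde\D-\omega\mathbf e\|\le d^{-9}\omega\qquad\text{for }s\le2s_0 .
\end{equation}
The trajectory therefore reaches $s=2s_0$ at a time $t_1\le3s_0/\omega=3S^2/\nu$, and $\Delta\le2d^{-9}$ at that time.

\textbf{Step 2, a direction of ascent:} For $2s_0\le s\le S$ we write
\begin{equation}\label{eq:expand}
\widetilde\D=\omega\ip\theta{\mathbf e}+a\ip G{f_\xi^*}-\tfrac12a^2\|G\|^2+\mathcal E,\qquad
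\mathcal E=-a\ip{f_1}G-\tfrac12\|f_1\|^2+\widetilde\D-\D_\xi .
\end{equation}
Let $X$ be the velocity at $\theta$ of a curve along which $s$ changes at rate $1$ and $z$ at rate $V/s_0$. Where $z$ is undefined, let $X=\theta/s$. Inverse stereographic projection is $2$-Lipschitz. So $X=\theta/s+X^\perp$ with $X^\perp\perp\theta$ and $\kappa:=\|X^\perp\|\le2s\|V\|/s_0$. By (G5), $\kappa^2\lesssim J^2\nu^2\gamma$. Together with \eqref{eq:a} and $\omega\gamma\le\nu a/s$, this gives
\begin{equation}\label{eq:kappa}
(\omega+a')\kappa^2\lesssim\nu a/s .
\end{equation}
By (G4), $|\partial_XG|\lesssim\nu/s_0$. By (G1) and (G5), $\partial_XG=0$ for $\sigma\ge J+1$. Thus $|\partial_XG|\lesssim J\nu/s$.

Both $|f_1|$ and $s|\partial_Xf_1|$ are $O(\omega\sqrt d\,s)$, and $\omega\sqrt d\,s\le\nu d^{-9}s/S$. The last quantity is at most $\nu$, and its square is $O(\nu a)$ because $\gamma\gtrsim d^{-10}$. Also $|\widetilde\D-\D_\xi|\le d^{-25}s$. With \eqref{eq:a} and \eqref{eq:sizes} we obtain
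\begin{equation}\label{eq:err}
|\mathcal E|\lesssim\nu a,\qquad a|\partial_XG|+|\partial_X\mathcal E|\lesssim J\nu a/s .
\end{equation}

\textbf{Step 3, a barrier:} Since $a(s_1)\to0$ and $a(S)\to1$, there is $s_*\in(s_1,S)$ with $a(s_*)=1-\tau_0$. On $[2s_0,s_*]$ define the $C^1$ function
\[
\eta(s)=\begin{cases}\sqrt\nu\,(s/s_0)^3,&s\le s_1,\\ \eta(s_1)\big(1+3\log(s/s_1)\big),&s\ge s_1.\end{cases}
\]
It satisfies $3\sqrt\nu\le s\eta'\le3\eta$ and $\eta\lesssim\sqrt\nu\log^4d=o(1)$. Put
\[
\Lambda(s)=\omega s+F^2(a-a^2/2)-a\eta,\qquad P(s)=\omega+a'\big(F^2(1-a)-\eta\big).
\]
Since $1-a\ge\tau_0$ and $a'\ge2a/s$,
\begin{equation}\label{eq:slope}
\Lambda'=P-a\eta'\ge\omega+\tau_0F^2a/s .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\|\nabla\widetilde\D\|>\Lambda'(s)\qquad\text{on}\quad U=\{\theta:\ 2s_0\le s\le s_*,\ \widetilde\D(\theta)\ge\Lambda(s)\}.
\end{equation}

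Let $\theta\in U$, and put $Q=\ip G{f_\xi^*}-\frac a2\|G\|^2$. By \eqref{eq:expand} and \eqref{eq:err},
\begin{equation}\label{eq:inU}
Q-\frac{\omega s\Delta^2}{2a}\ge F^2(1-a/2)-\eta-O(\nu).
\end{equation}
The function $y\mapsto Fy-ay^2/2$ increases on $[0,F]$ and has derivative at most $F$ on $[0,\infty)$. So (G2) gives $Q\le F^2(1-a/2)+O(\nu)$, and \eqref{eq:inU} yields $\omega\Delta^2\le(2\eta+O(\nu))a/s$. For $s\le s_1$ we have $2\eta=\frac23s\eta'$. For $s\ge s_1$ we use instead $\omega\Delta^2\le4\omega\le8\nu a/s$, from \eqref{eq:sizes}. In both cases
\begin{equation}\label{eq:angle}
\omega\Delta^2\le\tfrac23a\eta'+O(\nu a/s).
\end{equation}
From \eqref{eq:inU} and (G2) we also get
\[
\ip G{f_\xi^*}-a\|G\|^2\ge F^2(1-a)-\eta-O(\nu).
\]
Finally,
\[
\ip X{\mathbf e}=1-\Delta^2/2+\ip{X^\perp}{\mathbf e-\theta/s}\ge1-\Delta^2-\kappa^2/2 .
\]
Differentiate \eqref{eq:expand} along $X$ and insert these bounds, together with \eqref{eq:a}, \eqref{eq:kappa} and \eqref{eq:err}:
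\begin{align*}
\partial_X\widetilde\D&=\omega\ip X{\mathbf e}+a'\big(\ip G{f_\xi^*}-a\|G\|^2\big)+a\ip{f_\xi^*-aG}{\partial_XG}+\partial_X\mathcal E\\
&\ge P-\tfrac23a\eta'-O(J\nu a/s).
\end{align*}
We have $\|X\|^2=1+\kappa^2$ and $0\le P\lesssim\omega+a'$. By \eqref{eq:kappa}, dividing the last line by $\|X\|$ lowers it by at most $O(\nu a/s)$. Therefore
\[
\|\nabla\widetilde\D\|\ge\Lambda'+\tfrac13a\eta'-O(J\nu a/s)\ge\Lambda'+\big(\sqrt\nu-O(J\nu)\big)\frac as>\Lambda' ,
\]
which proves \eqref{eq:claim}.

\textbf{Step 4, the trajectory stays above the barrier:} At time $t_1$ we have $\|z-A\xi\|\lesssim d^{-9}$ and $\sigma<0$. So $\|G-f^*_\xi\|\lesssim\nu$ by (G1) and (G3), and $\omega s\Delta^2\lesssim\nu a$ by \eqref{eq:sizes}. Then \eqref{eq:expand} gives $\widetilde\D-\Lambda\ge a(\eta-O(\nu))>0$. Thus $\theta(t_1)\in U$.

While the trajectory is in $U$, the bounds \eqref{eq:claim}, $\Lambda'>0$ and $\dot s\le\|\nabla\widetilde\D\|$ give
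\[
\frac d{dt}\big(\widetilde\D-\Lambda(s)\big)\ge\|\nabla\widetilde\D\|\big(\|\nabla\widetilde\D\|-\Lambda'\big)>0 .
\]
At points of $U$ with $s=2s_0$, we have $\Delta=o(1)$ by \eqref{eq:angle} and \eqref{eq:sizes}. So $\dot s>0$ there by \eqref{eq:start}. The trajectory thus remains in $U$ until it reaches $s=s_*$.

\textbf{Step 5, the time:} On $U$, \eqref{eq:expand} and \eqref{eq:slope} give
\[
d^{-22}\le\omega s\le\Lambda\le\widetilde\D\lesssim\omega s+a\lesssim\min(1,s\Lambda').
\]
Moreover $\Lambda'/s\gtrsim\nu/(JS^2)$. This follows from the first term of \eqref{eq:slope} when $s\le s_1$, and from the second when $s\ge s_1$. Hence, on $U$,
\[
\frac d{dt}\log\widetilde\D=\frac{\|\nabla\widetilde\D\|^2}{\widetilde\D}\gtrsim\frac{\Lambda'}s\gtrsim\frac\nu{JS^2}.
\]
So the trajectory reaches $s=s_*$ at a time $t_2\lesssim\nu^{-1}S^2\log^2d$. By \eqref{eq:S}, $t_2\le d^{\,1/\rho+8\delta}$.

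\textbf{Step 6, later times:} For $t\ge t_2$ we have $\widetilde\D\ge\Lambda(s_*)\ge\frac12F^2(1-\tau_0^2)-o(1)$. On the sphere $s=2S$ we have $f=f_1$, and so $\widetilde\D=o(1)$. The trajectory therefore never leaves $B_{2S}\subset B_d$. For $t\ge t_2$ it follows that
\[
\|f-f_\xi^*\|^2=F^2-2\D_\xi\le F^2\tau_0^2+o(1)\le4F^2\tau_0^2 .
\]
By Cauchy--Schwarz, $\ip f{f_\xi^*}\ge(1-2\tau_0)F^2\ge\epsilon+\tau_0F^2$.
\end{proof}

\section{Proofs for Section \ref{sec:final}}\label{app:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are Theorem \ref{thm:lower}. For the upper bound, note that $t^*(d,M)$ is nonincreasing in $M$, because parameters may be left unused. Fix an integer $k\ge2/\delta$ and let $j=\lceil kd/M\rceil\in\{1,\dots,k\}$. Then $M\ge kd/j$ and $j/k\le d/M+\delta/2$. If $j=k$, apply Proposition \ref{prop:kernel}(2). If $j<k$, apply Theorem \ref{thm:upper} with $\rho=k/j$ and with $\min(\delta/16,1/20)$ in place of $\delta$. In either case $t^*(d,M)\le d^{\,j/k+\delta/2}$ for large $d$. Only finitely many values of $j$ occur, so one $d_0$ serves for all $M$.
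\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Let $\what\D=\what L(0)-\what L$. The realistic dynamics follow the field
\[
\nabla\what\D=\E_{\what p}[(1-f)\nabla_\theta f]-\E_{\what q}[(1+f)\nabla_\theta f],
\]
whose expectation is $\nabla\D$. Since $\what L(0)=1$, the argument for \eqref{eq:basic} gives $\|\what\theta(t)\|^2\le t$.

(1) By Theorem \ref{thm:lower} and \eqref{eq:basic}, some $\xi$ has $0\le T_\xi(t)<\epsilon$. On the ball $\|\theta\|^2\le t$, the functions $f$ and $(1\pm f)\nabla_\theta f$ are bounded and Lipschitz in $\theta$, uniformly in $x$. Their empirical means therefore converge uniformly on this ball, in probability. Gr\"onwall's inequality gives $\what\theta(t)\to\theta_\xi(t)$, and hence $\what T(t)\to T_\xi(t)$, in probability.

(2) On $\overline B_d$ the network \eqref{eq:net} has $|f|\le2$. So $f$ and $(1\pm f)\nabla_\theta f$ have norm at most $3$ and are $4$-Lipschitz in $\theta$ there. Take a $d^{-27}$-net of $\overline B_d$ with $e^{O(d\log d)}$ points. Apply Hoeffding's inequality, with deviation $d^{-27}$, to each coordinate of these functions, at each point of the net, and for each of the four samples. The total failure probability is at most $e^{O(d\log d)-d^2/18}\le e^{-d}$.

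Outside this event, $\|\nabla\what\D-\nabla\D\|\le d^{-25}$ on $\overline B_d$, and the three statistics differ by at most $d^{-25}$ whenever $\what\theta\in\overline B_d$. Under $(p_\xi,q_\xi)$, Proposition \ref{prop:dyn} with $\widetilde\D=\what\D$ gives the claim. Under $p=q$, we have $\what T_{pop}=0$, and $\what\theta(t)\in\overline B_d$ for $t\le d^2$. So $|\what T(t)|\le d^{-25}<\epsilon$ at these times.
\end{proof}

\section{Helper Lemmas}

\begin{lemma}[Kashin \cite{Kas}]\label{lem:kashin}
For every $\rho'>1$ there is $c_0>0$ with the following property. Whenever $n\ge\rho'd$, some linear isometry $A:\ell_2^d\to\ell_2^n$ satisfies $\|Ay\|_1\ge c_0\sqrt n\,\|y\|_2$ for all $y$.
\end{lemma}

\begin{lemma}[Isotopy Extension, {\cite[Chapter 8, Theorem 1.3]{Hir}}]\label{lem:isotopy}
Every smooth isotopy of a compact submanifold, possibly with boundary, in a manifold without boundary extends to a compactly supported isotopy of the whole manifold through diffeomorphisms.
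\end{lemma}

After a smooth change of time, the vector field that generates the extension vanishes near the ends of the time interval.

\begin{lemma}[Lasry--Lions Regularization \cite{LL}]\label{lem:LL}
Let $g:\R^n\to[-1,1]$ be $\mathsf L$-Lipschitz, let $\nu>0$, and put $\lambda=\nu/\mathsf L^2$ and
\[
\tilde g(u)=\sup_y\inf_w\Big[g(u+y+w)+\frac{\|w\|^2}{4\lambda}-\frac{\|y\|^2}{2\lambda}\Big].
\]
Then $\tilde g$ takes values in $[-1,1]$, is $\mathsf L$-Lipschitz, and has an $(\mathsf L^2/\nu)$-Lipschitz gradient. Moreover $|\tilde g-g|\le\nu$, and for all $u,u'$,
\begin{equation}\label{eq:local}
|\tilde g(u')-\tilde g(u)|\le\sup_{\|y\|\le6\nu/\mathsf L}|g(u'+y)-g(u+y)| .
\end{equation}
\end{lemma}

\begin{proof}
The range, the Lipschitz constant and the $(1/\lambda)$-Lipschitz gradient are the main theorem of \cite{LL}. The infimum over $w$ lowers $g$ by at most $\lambda\mathsf L^2$, is attained with $\|w\|\le4\lambda\mathsf L$, and produces an $\mathsf L$-Lipschitz function. The supremum over $y$ raises that function by at most $\lambda\mathsf L^2/2$ and is attained with $\|y\|\le2\lambda\mathsf L$. This gives $|\tilde g-g|\le\nu$. Restricting $w$ and $y$ to these two balls, which do not depend on $u$, gives \eqref{eq:local}.
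\end{proof}

\end{document}
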